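# Nearest neighbour imputation with an estimated index: a corrected limit theorem and a short proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shao and Wang (2019) state that nearest neighbour imputation along an estimated single index gives an asymptotically normal estimator of a population mean. We show that the statement is false under their assumptions, read as intended. We then prove its conclusion, with an explicit variance, under three added conditions: a tail condition, a limit condition on the sampling design, and a smoothness condition on the index estimator. Counterexamples show that none of the three can simply be deleted. The proof is short, uses no earlier result on nearest neighbours, and does not round the estimated index. It covers SIR and SAVE with fixed slices, under their usual moment structure and a finite Fisher information condition.

**KEYWORDS** Asymptotic normality; imputation; matching; SAVE; SIR; total variation

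## 1. Introduction

Consider a sample $\mathcal S$ of $n$ units from a finite population $\mathcal P$ of $N$ units. A covariate $x_i\in\mathbb R^d$ is recorded for every sampled unit, but the response $y_i$ is recorded only when an indicator $a_i$ equals one. Nearest neighbour imputation (NNI) copies each missing response from the respondent with the closest covariate. Its theory for $d=1$ was developed by Chen and Shao (2000) and Shao and Wang (2008). For $d>1$, Shao and Wang (2019) proposed measuring closeness along one estimated direction, under the following model.

**(A1)** $\mathcal P$ is a disjoint union of imputation classes $\mathcal P_1,\dots,\mathcal P_K$. In class $k$ the pairs $(x_i,y_i)$ are i.i.d. with $E(y_i\mid x_i)=\mu_k(\beta_k'x_i)$, where $\mu_k$ and $\beta_k$ are unknown.

Their theorem asserts that the imputed mean is asymptotically normal for every asymptotically linear estimator $\hat\beta_k$. Their proof takes six terms from Shao and Wang (2008) and treats the effect of $\hat\beta_k$ by Taylor expansion. However, donors change when the index moves by order $n^{-1}$, whereas the estimation error has order $n^{-1/2}$.

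**The theorem cannot be proved at its stated strength, because it is false.** The purpose of this paper is to show this and to give a simple, complete proof of a corrected statement. We treat means only, not quantiles.

The closest work on matching along an estimated index is Abadie and Imbens (2016), which combines Le Cam's third lemma with the discretisation method of Andreou and Werker (2012). The estimator is rounded to a grid of mesh $\delta n^{-1/2}$, and normality appears when $n\to\infty$ and then $\delta\to0$. Yang and Kim (2020) adapt this approach to surveys. He and Han (2023) and Galvao, Hounyo, and Lu (2026) also round. We know of no earlier complete proof for an unrounded index estimated from the same sample.

Like these authors, we begin with a nonrandom index near the true one, using the donor-weight decomposition of Abadie and Imbens (2006). Two arguments then shorten the work.

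* One application of the inequality between arithmetic and geometric means bounds the runs of nonrespondents. This controls both the donor weights and the matching bias, without compact support.
* A small random perturbation of the covariates shows that a smooth index estimator behaves as if independent noise had been added to it. With such noise, the limit follows by dominated convergence. No likelihood expansion is needed.

Perturbing the data to smooth the law of a functional is in the spirit of the superstructure method of Davydov, Lifshits, and Smorodina (1998). Runs are also used to bound neighbour counts by O'Connell and Speiser (2026).

Section 2 contains the theorem, its proof, and its application to sliced inverse regression (SIR; Li, 1991) and sliced average variance estimation (SAVE; Cook & Weisberg, 1991). Section 3 gives the counterexamples.

## 2. Method and theory

Let $w_i$ be the reciprocal of the inclusion probability of unit $i$. Put $\mathcal S_k=\mathcal S\cap\mathcal P_k$, $n_k=|\mathcal S_k|$, $N_k=|\mathcal P_k|$ and $\hat N_k=\sum_{i\in\mathcal S_k}w_i$. The estimator $\hat\beta_k$ is computed from $\mathcal S_k$.

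For a nonrespondent $j\in\mathcal S_k$, the donor $\ell(j)$ is the respondent $i\in\mathcal S_k$ that minimises $|\hat\beta_k'(x_i-x_j)|$, with ties broken by label. For a respondent, $\ell(j)=j$. The total $Y=\sum_{i\in\mathcal P}y_i$ is estimated by
$$\hat Y_I=\sum_{j\in\mathcal S}w_j\,y_{\ell(j)}.$$
A class without respondents contributes zero. This event has vanishing probability.

Limits are taken along a sequence of populations indexed by $\nu\to\infty$, with fixed superpopulations. The letter $C$ denotes constants free of $\nu$. The remaining assumptions of Shao and Wang (2019) are as follows.

**(A2)** $K$ is fixed, and $n_k,N_k\to\infty$.

**(A3)** $\max_i nw_i/N\le C$ and $n\operatorname{var}(\sum_{i\in\mathcal S}w_i/N)\le C$.

**(A4)** The triples $(x_i,y_i,a_i)$ are independent, identically distributed within classes, and independent of $\mathcal S$. Also $Ey_i^8<\infty$.

**(A5)** In class $k$, $P(a=1\mid x,y)=\pi_k(x)$ for a positive continuous function $\pi_k$.

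**(A6)** In each class, $x$ has a bounded continuous density given $a$, and $\mu_k$ has a derivative $\dot\mu_k$.

**(A7)** Given the respondents and their covariates, the probability $q_i(b)$ that a fresh covariate has respondent $i$ as its nearest neighbour along $b$ is differentiable in $b$.

**(A8)** $\hat\beta_k-\beta_k=n_k^{-1}\sum_{i\in\mathcal S_k}\phi_k(x_i,y_i,a_i)+o_p(n_k^{-1/2})$, where $E\phi_k=0$ and $E|\phi_k|^2<\infty$.

Three points of reading should be recorded.

* The printed (A3) has a second moment in place of the variance. That would force $n\le C$, and the authors' accompanying explanation shows that the variance is meant.
* The function $q_i$ jumps where projections of respondents coincide. We therefore read (A7) as almost sure differentiability at $\beta_k$. Our counterexamples satisfy it, and our proof does not use it.
* The printed (A8) is normalised by $n$. Under (A10) below, this only rescales $\phi_k$.

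We now add three conditions.

**(A9)** In each class, $\beta_k\ne0$ and $E\pi_k(x)^{-3}<\infty$. For some $\alpha\ge1$, $|\dot\mu_k(u)|\le C(1+|u|)^{\alpha-1}$ and $E|x|^{4\alpha}<\infty$.

We scale the index so that $|\beta_k|=1$. Let $\theta_k$ be the mean of $y$ in class $k$.

**(A10)** In probability, $n_k/n$ and $N_k/N$ tend to positive constants, $\hat N_k/N_k\to1$, and $n_k/N_k$ and $n_kN_k^{-2}\sum_{i\in\mathcal S_k}w_i^2$ tend to constants $f_k$ and $\lambda_k$. Moreover, for some $\tau\ge0$,
$$\Delta=\frac{\sqrt n}{N}\sum_k\theta_k(\hat N_k-N_k)\to_d N(0,\tau^2).$$

**(A11)** For each class there is a real function $c(x,y,a)$ with the following properties. For $t\in\mathbb R^d$, let $D_t$ be the data of $\mathcal S_k$ with each $x_i$ replaced by $x_i+n_k^{-1/2}c(x_i,y_i,a_i)\,t$. Put
$$H(t)=\sqrt{n_k}\left\{\frac{\hat\beta_k(D_t)}{\beta_k'\hat\beta_k(D_t)}-\beta_k\right\}\in\beta_k^\perp .$$

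(i) Given $\mathcal S$, the laws of $D_t$ and $D_0$ are within $C|t|$ in total variation.

(ii) On every ball, $H$ is continuously differentiable with probability tending to one, and its derivative converges uniformly, in probability, to a constant matrix $J$. This matrix maps $\beta_k^\perp$ onto itself.

Condition (A9) allows normal covariates, polynomial links and logistic response probabilities, as in the simulations of Shao and Wang (2019). Viel (2026) obtains convergence rates under related integrability conditions. Under stratified simple random sampling with classes formed from strata, $\hat N_k=N_k$, so $\tau=0$ in (A10). Condition (A11) says that a statistically small change of the covariates can steer $\hat\beta_k$ smoothly in every direction. It is verified for SIR and SAVE at the end of this section.

Within a class, omitting the subscript $k$, write
$$m=\mu(\beta'x),\quad \varepsilon=y-m,\quad p=P(a=1\mid\beta'x),\quad \rho=\frac{1-p}{p},\quad \gamma=E\Big\{\Big(1-\frac ap\Big)\dot\mu(\beta'x)\,x\Big\}.$$
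For $e\in\mathbb R^d$, define
$$
\begin{aligned}
v(e)={}&\operatorname{var}(m+a\varepsilon/p-fy+e'\phi)+(\lambda-1)\{\operatorname{var}(m)+E(a\varepsilon^2/p)\}\\
&+E\{a\varepsilon^2(\rho+\rho^2/2)\}+f(1-f)\operatorname{var}(y).
\end{aligned}\tag{1}
$$
Let $\sigma_k^2$ be the value of $v(\gamma)$ in class $k$, and let $\kappa_k$ be the limit of $nN_k^2/(n_kN^2)$.

**Theorem.** *Assume* (A1)–(A6) *and* (A8)–(A10).

(a) *If* (A11) *holds, then*
$$\sqrt n\left(\frac{\hat Y_I}{N}-\frac YN\right)\to_d N(0,\sigma^2),\qquad \sigma^2=\tau^2+\sum_k\kappa_k\sigma_k^2,$$
*under the joint law of the superpopulation and the design. If $E\{(1-a)\varepsilon^2\}>0$ in some class, then $\sigma>0$.*

(b) *Without* (A11), *fix $\delta>0$ and impute along $\hat\beta_k+\delta n_k^{-1/2}V_k$, where the $V_k$ are standard normal vectors independent of each other and of the data. Then the same limit holds with $\sigma_k^2+\delta^2|\gamma_k|^2$ in place of $\sigma_k^2$.*

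**Proof of Theorem.** Subtracting $\theta_k$ from the responses in class $k$, with the donors unchanged, subtracts exactly $\Delta$ from the statistic. Given $\mathcal S$, the quantity $\Delta$ is fixed and the classes are independent. By conditional characteristic functions, it suffices to find the conditional limit in one class with $Ey=0$. By the subsequence criterion for convergence in probability, we may treat the samples as a nonrandom sequence along which the limits in probability in (A8), (A10) and (A11) hold.

Drop $k$, so that $n$ and $N$ now refer to the class, and label its sampled units $1,\dots,n$. The numbers $\omega_i=nw_i/N$ are bounded, their average tends to $1$, and the average of their squares tends to $\lambda$. For imputation along a vector $b$, put
$$L_i=\#\{j:\ell(j)=i\},\qquad W_i=\sum_{j:\ell(j)=i}\omega_j\le CL_i,$$
$$T(b)=\frac1{\sqrt n}\sum_{i\le n}W_iy_i-\frac{\sqrt n}{N}\sum_{i\le N}y_i.$$
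For part (a) we must show that $T(\hat\beta)\to_dN(0,v(\gamma))$.

*Step 1: Donor counts.* Fix $b\neq0$ and sort the sample by $b'x_i$. There are almost surely no ties. Given the covariates, a block of $s$ consecutive units contains no respondent with probability
$$\prod_i\{1-\pi(x_i)\}\le\frac1s\sum_i\{1-\pi(x_i)\}^s,$$
where $i$ ranges over the block. Each unit lies in at most $s$ blocks of this length. Hence the expected number of such blocks without a respondent is at most $nE(1-\pi)^s$.

Let $R_1,R_2,\dots$ be the lengths of the maximal runs of nonrespondents. A run of length $R$ contains $R-s+1$ blocks of length $s$, and $\sum_{s\le R}s^2(R-s+1)\ge R^4/12$. Therefore
$$E\sum_lR_l^4\le12n\sum_{s\ge1}s^2E(1-\pi)^s\le24nE\pi^{-3}.$$
A respondent serves only itself and units in the two adjacent runs. Thus, uniformly over nonrandom $b\ne0$,
$$EL_i^4\le C,\qquad \max_lR_l=O_p(n^{1/4}).\tag{2}$$

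We next prove a law of large numbers. Put $M_1=1/p$ and $M_2=\lambda/p+2\rho+3\rho^2/2$. If $b\to\beta$ is nonrandom, $r\in\{1,2\}$ and $E\{a|g(x)|^{4/(4-r)}\}<\infty$, then
$$\frac1n\sum_{i\le n}W_i^r\,g(x_i)\to_pE\{aM_r\,g(x)\}.\tag{3}$$

By Hölder's inequality, (2) and $E(a/p^4)\le E\pi^{-3}$, it suffices to treat bounded continuous $g$. Let $U(b)$ be the average in (3) with $W_i$ replaced by $\min(W_i,B)$. By (2), this truncation costs $O(B^{-2})$ in $L^1$, uniformly in $\nu$ and $b$.

Deleting or inserting a unit affects $W_i$ only for that unit and the nearest respondent on each side. For fixed $B$, replacing one unit therefore changes $U$ by $O(1/n)$. This has two consequences.

First, $\operatorname{var}U(b)=O(1/n)$. Indeed, by the Efron–Stein inequality, a function of $n$ independent variables that changes by at most $\eta$ under one replacement has variance at most $n\eta^2/2$.

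Second, $EU(b)-EU(\beta)\to0$. To see this, let $A=I+\beta(b-\beta)'$, which tends to $I$. Matching the $x_i$ along $b$ is the same as matching the $Ax_i$ along $\beta$, and replacing $g(x_i)$ by $g(Ax_i)$ changes $EU$ by $o(1)$. Since $x$ has a density, the law of $(Ax,a)$ tends to that of $(x,a)$ in total variation. The two samples can thus be coupled to differ in $o(n)$ units on average.

It remains to find the limiting mean of the untruncated average at $b=\beta$. Let $f_0$ and $f_1$ be the subdensities of $\beta'x$ on $\{a=0\}$ and $\{a=1\}$. Condition on $x_1$ and $a_1=1$. Almost surely, $u=\beta'x_1$ is a Lebesgue point of both subdensities, with $f_1(u)>0$ and $f_0(u)/f_1(u)=\rho$. The points $n(\beta'x_j-u)$, $j\ge2$, of nonrespondents and respondents then converge to independent Poisson processes with rates $f_0(u)$ and $f_1(u)$.

Unit 1 serves half of the gap to the next respondent on each side. So $L_1-1$ converges in law to a mixed Poisson variable with parameter $\rho(E_1+E_2)/2$, where $E_1,E_2$ are independent standard exponentials. This variable has factorial moments $\rho$ and $3\rho^2/2$. By (2), moments converge:
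$$E\{L_1g(x_1)\}\to E(ag/p),\qquad E\{L_1(L_1-1)g(x_1)\}\to E\{ag(2\rho+3\rho^2/2)\}.$$
By exchangeability, the means of the averages in (3) for $r=1$ and $r=2$ are respectively
$$\frac{\sum_j\omega_j}{n}E\{L_1g(x_1)\}\quad\text{and}\quad\frac{\sum_j\omega_j^2}{n}E\{L_1g(x_1)\}+\frac{\sum_{j\ne j'}\omega_j\omega_{j'}}{n(n-1)}E\{L_1(L_1-1)g(x_1)\}.$$
Letting $\nu\to\infty$ and then $B\to\infty$ proves (3).

*Step 2: A nonrandom index.* Let $b=\beta+n^{-1/2}h_\nu$ with nonrandom $h_\nu\to h$. Put $g_\nu(x)=\sqrt n\{\mu(b'x)-\mu(\beta'x)\}$. Then
$$\frac1{\sqrt n}\sum_j\omega_j(m_{\ell(j)}-m_j)=\frac1{\sqrt n}\sum_j\omega_j\{\mu(b'x_{\ell(j)})-\mu(b'x_j)\}+\frac1n\sum_i(\omega_i-W_i)g_\nu(x_i).$$
A point of the line lies strictly between $b'x_j$ and $b'x_{\ell(j)}$ for at most $\max_lR_l$ values of $j$. Integrating $|\dot\mu|$ therefore bounds the first term on the right by
$$Cn^{-1/2}\,\max_lR_l\,\big(1+\max_i|x_i|\big)^\alpha=n^{-1/2}O_p(n^{1/4})\,o_p(n^{1/4})=o_p(1).$$
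By (A9) and dominated convergence, $g_\nu(x)\to\dot\mu(\beta'x)h'x$ in $L^2$. By (2) and (3), the second term tends to $\gamma'h$. Hence
$$T(b)=\frac1{\sqrt n}\sum_{i\le n}(W_i\varepsilon_i+\omega_im_i-fy_i)-\frac{\sqrt n}N\sum_{i>n}y_i+\gamma'h+o_p(1).\tag{4}$$

Write $H=\sqrt n(\hat\beta-\beta)$. To find the limit of $T(b)+e'H$, use (A8) and set
$$\zeta_i=W_i\varepsilon_i+\omega_im_i-fy_i+e'\phi_i.$$
Let $\mathcal G$ be generated by the sampled $(x_i,a_i)$. Given $\mathcal G$, the $\zeta_i$ are independent, and $E(\varepsilon_i\mid\mathcal G)=0$ by (A5). Their conditional variances are
$$W_i^2E(\varepsilon_i^2\mid\mathcal G)+2W_iE\{\varepsilon_i(e'\phi_i-fy_i)\mid\mathcal G\}+\operatorname{var}(e'\phi_i-fy_i\mid\mathcal G).$$
Since $\varepsilon^2\in L^2$ and $\varepsilon(e'\phi-fy)\in L^{4/3}$, their average tends to a constant by (3). The $\zeta_i^2$ are uniformly integrable by (2) and the Cauchy–Schwarz inequality. Lindeberg's theorem therefore applies, given $\mathcal G$, to $n^{-1/2}\sum_i\{\zeta_i-E(\zeta_i\mid\mathcal G)\}$.

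The conditional means $(\omega_i-f)m_i+e'E(\phi_i\mid x_i,a_i)$ are themselves independent and centred, and they also satisfy Lindeberg's theorem. The sum over $i>n$ in (4) is independent of the sampled data and tends to $N(0,f(1-f)Ey^2)$. Multiplying characteristic functions and adding the three variances gives (1), since $M_2=p^{-2}+(\lambda-1)/p+\rho+\rho^2/2$. By the Cramér–Wold device,
$$(T(b),H)\to_d(Z+\gamma'h,\,G),\tag{5}$$
where $(Z,G)$ is centred normal, its law does not depend on $h$, and $\operatorname{var}(Z+e'G)=v(e)$.

*Step 3: An index with independent noise.* Let $V$ be a centred normal vector, independent of the data, with density $\psi$ on a subspace containing all values of $H$. For bounded continuous $F$,
$$EF\big(T(\beta+n^{-1/2}(H+V))\big)=\int E\big\{F\big(T(\beta+n^{-1/2}h)\big)\psi(h-H)\big\}\,dh .$$
By (5), the integrand tends to $E\{F(Z+\gamma'h)\psi(h-G)\}$ for each $h$. It is dominated by $\|F\|_\infty E\psi(h-H)$. The probability densities $E\psi(h-H)$ converge pointwise to $E\psi(h-G)$, and hence in $L^1$ by Scheffé's lemma. So the integrals converge, and
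$$T(\beta+n^{-1/2}(H+V))\to_dZ+\gamma'(G+V)\sim N\big(0,\,v(\gamma)+\operatorname{var}(\gamma'V)\big).\tag{6}$$
This proves part (b).

*Step 4: Removing the noise.* Replace $\hat\beta$ by $\hat\beta/\beta'\hat\beta$. The donors do not change, and $H$ becomes the $H(0)$ of (A11). Condition (A8) holds with $(I-\beta\beta')\phi$, and $v(\gamma)$ is unchanged because $\gamma'\beta=0$.

Write $T(b;D)$ for the statistic computed from data $D$. For $h\in\beta^\perp$ and $u\in\mathbb R$, put
$$T^*(h,u)=T(\beta+n^{-1/2}h;\,D_{u\beta}).$$
Draw $t\sim N(0,\delta^2I)$ independently of the data. Decompose it into independent parts as $t=t_0+u\beta$, with $t_0\perp\beta$. Let $b(t)=\beta+n^{-1/2}H(t)$.

The projections of $D_t$ along a vector $b$ depend on $t$ only through $b't$. Since $b(t)'\beta=1$, the statistic computed entirely from $D_t$ is
$$T(b(t);D_t)=T^*\big(H(t),\,b(t)'t\big).\tag{7}$$

By (A11)(ii), the map $t\mapsto(H(t)-H(0),\,b(t)'t)$ converges in probability, in $C^1$ on every ball, to $t\mapsto(Jt,\beta't)$. This limit is a linear bijection from $\mathbb R^d$ onto $\beta^\perp\times\mathbb R$. Along any subsequence where the convergence is almost sure, the maps are eventually injective on each ball. The change of variables formula and Scheffé's lemma then show that the image laws converge in total variation. Thus, given the data, the pair $(H(t),b(t)'t)$ can be replaced by $(H(0)+Jt,u)$ at a total variation cost of $o_p(1)$.

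Next, (A11)(ii) gives
$$H(0)+Jt=H(u\beta)+Jt_0+o_p(1),$$
with a remainder that depends only on the data and $u$. The vector $Jt_0$ is independent of these and is nondegenerate normal on $\beta^\perp$. Dropping the remainder therefore costs $o(1)$ in total variation. So the law of (7) is within $o(1)$ of the law of
$$T^*\big(H(u\beta)+Jt_0,\,u\big).\tag{8}$$

Now (7) is $T(\hat\beta)$ computed from $D_t$, while (8) is the statistic in (6), with $V=Jt_0$, computed from $D_{u\beta}$. By (A11)(i), each of these data sets can be replaced by $D_0$ at a cost of at most $CE|t|$. Consequently $T(\hat\beta)$ is within $C\delta+o(1)$, in total variation, of a variable that converges to $N(0,v(\gamma)+\operatorname{var}(\gamma'Jt_0))$. The law of $T(\hat\beta)$ does not depend on $\delta$, so letting $\delta\to0$ gives $T(\hat\beta)\to_dN(0,v(\gamma))$.

Finally, $\lambda\ge1$, so every term of (1) is nonnegative. We have $\pi>0$, and $\rho>0$ almost surely on $\{\pi<1\}$. Hence $E\{(1-a)\varepsilon^2\}>0$ implies $E(a\varepsilon^2\rho)>0$, and so $\sigma>0$. ∎

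We now verify (A11) for the two estimators suggested by Shao and Wang (2019). Within a class, divide the range of $y$ into finitely many fixed slices, each of positive probability among respondents. Let $\bar z_s$ and $\hat V_s$ be the sample mean and covariance matrix of the standardised respondent covariates in slice $s$. SIR and SAVE take the leading eigenvector of the slice-weighted average of $\bar z_s\bar z_s'$ and of $(I-\hat V_s)^2$, respectively, and return it to the original scale.

Both methods are affine equivariant. Without changing $\hat Y_I$, we may therefore use coordinates in which $|\beta|=1$ and $x$ has mean $0$ and covariance $I$ among respondents. In the proposition and its proof, all moments are taken among respondents. Let $\xi_s$ and $v_s$ be the mean and variance of $\beta'x$ in slice $s$.

**Proposition.** *Assume* (A1), (A2), (A4)–(A6) *and* (A9). *Suppose that the density $q(x\mid y)$ among respondents is positive and continuously differentiable in $x$, with*
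$$E\{(1+|x|^2)\,|\nabla_x\log q(x\mid y)|^2\}<\infty.\tag{9}$$
*Then* (A8) *and* (A11) *hold*

* *for SIR, if $E(x\mid\text{slice }s)=\xi_s\beta$ for every $s$ and some $\xi_s\ne0$;*
* *for SAVE, if $\operatorname{var}(x\mid\text{slice }s)=I+(v_s-1)\beta\beta'$ for every $s$ and some $v_s\ne1$.*

**Proof of Proposition.** In either case the population matrix is a positive multiple of $\beta\beta'$, so its leading eigenvalue is simple. The normalised estimator is thus locally a smooth function of the slice moments of order at most two. The delta method gives (A8).

Set $c=0$ for nonrespondents. For respondents in slice $s$, set
$$c=\frac{\xi_s-\eta\,\beta'x}{1-\eta}\quad\text{(SIR)},\qquad c=\beta'x-\frac{\beta'x-\xi_s}{v_s}\quad\text{(SAVE)},$$
where $\eta$ is the between-slice variance of $\beta'x$. Since $\beta'x$ has a density, $v_s>0$ and $\eta<1$.

The slice moments of $D_t$ are quadratic polynomials in $n^{-1/2}t$, and their coefficients obey the law of large numbers. This gives the convergence in (A11)(ii), where $J$ is the derivative at $t=0$ of the population direction under $x\mapsto x+ct$.

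Both choices satisfy $Ec=0$ and $\operatorname{cov}(c,x)=0$, so the standardisation is unchanged to first order. For SIR, $E(c\mid s)=\xi_s$, so the slice means become $\xi_s(\beta+t)$. For SAVE, $\operatorname{cov}(c,x\mid s)=(v_s-1)\beta$, so the slice covariances become $I+(v_s-1)(\beta+t)(\beta+t)'+O(|t|^2)$. In both cases $Jt=t$ for $t\perp\beta$.

For (A11)(i), it suffices to consider $|t|\le1$ and large $n$. Given $y$ and $a=1$, the perturbation is an affine map within $C|t|/\sqrt n$ of the identity. Differentiate the square root of the transformed density along the segment from $0$ to $t$. The squared $L^2$ norm of the derivative is at most
$$\frac{C|t|^2}{n}\left\{1+\int(1+|x|^2)\,|\nabla_x\log q|^2\,q\,dx\right\}.$$
By (9), the squared Hellinger distance for one unit is at most $C|t|^2/n$. Squared Hellinger distance is subadditive over independent units, and Hellinger distance bounds total variation. This proves (i). ∎

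## 3. Counterexamples and a numerical check

Each example below has $K=1$ and satisfies (A1)–(A8), together with two of (A9)–(A11). In each, there is no sequence $\sigma_\nu>0$ for which $\sqrt n(\hat Y_I-Y)/(N\sigma_\nu)\to_dN(0,1)$. We do not claim that (A9)–(A11) are the weakest possible repair.

**Example 1: (A11) cannot be deleted.** Take $N=n$. Let $x\sim N(0,I_2)$, $\varepsilon\sim N(0,1)$ and $a\sim\text{Bernoulli}(1/2)$ be independent. Put $y=\beta'x+\varepsilon$ with $\beta=(1,0)'$. Let $\hat\beta$ be whichever of
$$b_0=(1,0)',\qquad b_1=(1,n^{-3/4})'$$
gives the larger imputed total. Then (A8) holds with $\phi=0$. Condition (A7) holds because the order of the respondents is almost surely constant near $\beta$. To obtain an estimator that is consistent for every $\beta$, apply this rule only when the least squares estimate is within $n^{-1/4}$ of $b_0$, and use least squares otherwise.

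Expansion (4) does not use (A11). It gives
$$T(\hat\beta)=\max(Z_0,Z_1)+o_p(1),\qquad Z_j=n^{-1/2}\sum_i\{L_i(b_j)-1\}\varepsilon_i .$$
The $Z_j$ are bounded in $L^2$ by (2), and they are jointly centred normal given $\mathcal G$. Since the counts are integers,
$$E\max(Z_0,Z_1)=\frac1{\sqrt{2\pi}}\,E\Big[\frac1n\sum_i\{L_i(b_0)-L_i(b_1)\}^2\Big]^{1/2}\ge\frac{P\{L_1(b_0)\ne L_1(b_1)\}}{\sqrt{2\pi}}.\tag{10}$$

Condition on $x_1$ and $a_1=1$, and consider the two strips $\{x:|b_j'(x-x_1)|\le2/n\}$. Each has probability of order $1/n$. Their intersection has area $16n^{-5/4}=o(1/n)$. The other units in the two strips therefore form asymptotically independent Poisson configurations. With probability tending to a positive limit, both of the following hold.

* The strip for $b_0$ has a respondent on each side of unit 1 and no nonrespondent. Then $L_1(b_0)=1$.
* The strip for $b_1$ has no other respondent, and its middle half contains a nonrespondent. Then $L_1(b_1)\ge2$.

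By Fatou's lemma, (10) stays away from zero. By uniform integrability, every subsequential limit of the tight sequence $T(\hat\beta)$ has positive mean. If $T(\hat\beta)/\sigma_\nu$ tended to $N(0,1)$, then $\sigma_\nu$ would be bounded and some subsequential limit would have mean zero. This is a contradiction.

In a related vein, Liu (2026, Appendix C) gives simulation evidence that a data-dependent choice of the number of matches can destroy normality.

**Example 2: (A10) cannot be deleted.** Take $d=1$, $\hat\beta=\beta=1$ and $y=1+x+\varepsilon$. Here $x$ and $\varepsilon$ are standard normal, $a$ is Bernoulli$(1/2)$, and all three are independent.

Split $N=8\nu^2$ units into two equal halves and draw a fair sign $B$. Take simple random samples of sizes $\nu^2+B\nu$ and $2\nu^2-B\nu$ from the two halves. Then $n=3\nu^2$, the weights are $4$ and $2$, and
$$\Delta=\sqrt n\,(\hat N_1/N-1)=\sqrt3B/4 .$$
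Thus (A3) holds, as does all of (A10) except the normal limit. Condition (A11) holds with $c=0$, since $\beta^\perp=\{0\}$.

The proof of the theorem shows that the statistic converges to $\sqrt3B/4$ plus an independent normal variable. The characteristic function of this limit has zeros, so the limit is not normal. By convergence of types, no rescaling helps. Dagdoug and Haziza (2026) also note that a design central limit theorem has to be assumed separately.

**Example 3: (A9) cannot be deleted.** Take $d=1$ and $\hat\beta=\beta=1$. Let $x$ have a bounded continuous density giving mass $2^{-j}$ to $[2j,2j+1]$ for $j\ge1$. Let $\pi$ be positive, continuous, and equal to $\pi_j=2^{-4^j}$ on the $j$th interval. Let $y$ be a fair sign independent of $(x,a)$, and take $N=n=\pi_\nu^{-2}$.

Since $n\pi_{\nu+1}=1/n$, with probability tending to one there is no respondent beyond the $\nu$th interval. On the first $\nu$ intervals, $\pi\ge n^{-1/2}$. By a union bound, these intervals contain $\lceil2\sqrt n\log n\rceil$ consecutive nonrespondents with probability at most $1/n$.

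As $2^\nu\le\log n$, the rightmost respondent has $L_i=n2^{-\nu}\{1+o_p(1)\}$. The sum of $(L_i-1)^2$ over all other units is $O_p(n^{3/2}\log n)$. Therefore
$$2^\nu(\hat Y_I-Y)/n=2^\nu n^{-1}\sum_i(L_i-1)y_i$$
converges in law to a fair sign. Again no rescaling gives a normal limit.

**A numerical check.** Formula (1) can be compared with the linear model with $N(0,4)$ errors in Table 1 of Shao and Wang (2019). Their target is the superpopulation mean, which corresponds to $f=0$ and $\lambda=1$. The response probability depends only on the index, so $\gamma=0$. Here $\operatorname{var}(m)=5.5$, $E\rho\approx0.510$ and $E(1-p)\approx0.334$. Hence
$$\sigma^2=5.5+4\{1+\tfrac32E\rho+\tfrac12E(1-p)\}\approx13.23 .$$
This predicts standard deviations of $0.257$ at $n=200$ and $0.163$ at $n=500$. The values they report with the estimated index are $0.258$ and $0.167$.
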